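\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mm}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence Rate of\\ Weingarten Map Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Cao, Li, Sun, Assadi and Zhang that their estimator of the Weingarten map has mean square error $O(h^4)+O(1/(nh^m))$, with high probability. Here $n$ is the sample size, $h$ the bandwidth and $m$ the dimension of the manifold. We use a chart in which the kernel is exactly radial, and the theorem reduces to the mean and variance of one kind of sample average. The proof needs no smoothness of the kernel, and it improves the second term by a factor $h^2$.
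\end{abstract}

\section{Introduction}

A recurring task in manifold learning is to recover the geometry of a submanifold $\mm\subseteq\R^d$ from a random sample of its points. The Weingarten map is a natural target, since the principal, mean and sectional curvatures can all be read from it. In \cite{cao}, Cao, Li, Sun, Assadi and Zhang estimated it by a weighted regression of increments of a normal field on increments of position. Their main result \cite[Theorem 1]{cao} takes the tangent space and the normal field as known. It bounds the mean square error by $O(h^4)+O(1/(nh^m))$, which is $O(n^{-4/(m+4)})$ for $h$ of order $n^{-1/(m+4)}$. The proof goes through five lemmas and an expansion of the exponential map.

The closest other work is on local linear regression, whose multivariate theory is developed in \cite{rw} and carried over to manifolds in \cite{bl}. In \cite{abt}, the authors estimated the derivative of a function on a manifold, using a three times differentiable kernel. In \cite{cw}, the authors regressed on an estimated tangent plane and found the conditional mean square error of the gradient, for kernels that are $C^1$ on $[0,1]$. Irregular kernels were treated in \cite{ww} in the setting of density estimation. In \cite{sg}, the authors showed that local polynomial fits with compactly supported weights can have infinite unconditional variance, a point that matters here too.

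\subsection{Our Contribution}

Our proof rests on two observations. Firstly, there is a chart $\varphi$ at the base point $p$ with $\|\varphi(u)-p\|=\|u\|$. In this chart the sampling window is a round ball and the weights are radial, so neither has to be approximated. Secondly, the error of the estimator is exactly $-hSD^{-1}$ for two sample averages $S$ and $D$. The matrix $D$ is close to a nonzero multiple of the identity, and $S$ is small because its leading term is odd.

The ingredients are classical. The chart is the Morse lemma \cite{milnor} for the function $\|x-p\|^2$, used as in Laplace's method; we include a proof by the square-root device of Palais \cite{palais}. Subtracting the linear part and cancelling odd moments are standard in local regression \cite{rw,cw}. A similar subtraction is known to reduce the variance of graph Laplacians and normalized kernel smoothers \cite{singer,bp}. What we add is their combination into a proof that uses only the inverse function theorem, Taylor's formula and Chebyshev's inequality.

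The variance bound in \cite[Lemma 5]{cao} is asserted with high probability, and the theorem inherits that qualification. We make the event explicit. We also show that the qualification cannot be dropped when $m\ge2$, and that the rate holds unconditionally for a truncated estimator.

\paragraph{Outlines} Section \ref{method} constructs the chart and recalls the estimator. Section \ref{rate} proves the theorem and compares the argument with earlier ones, and Section \ref{discussion} comments on its scope. The appendix, which the proof does not use, explains why an exceptional event is needed.

\section{Algorithm Description}\label{method}

Throughout, $\mm\subseteq\R^d$ is a smooth embedded submanifold of dimension $m$ without boundary, $p\in\mm$ is fixed, and $\xi$ is a smooth normal vector field. The columns of the $d\times m$ matrix $E$ form an orthonormal basis of $T_p\mm$. In this basis the Weingarten map at $p$ is the $m\times m$ matrix $A$ with $Av=-E^\rt\,\dd\xi_p(Ev)$. For $x\in\mm$ put
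\begin{equation}
\Delta(x)=E^\rt(x-p),\qquad \Xi(x)=E^\rt(\xi_x-\xi_p),\qquad \Theta(x)=\Xi(x)+A\Delta(x).
\end{equation}
Thus $\Theta$ is the residual in the approximation $\Xi\approx-A\Delta$.

\begin{prop}\label{chart}
For some $h_0>0$ there is a diffeomorphism $\varphi$ from $\{u\in\R^m:\|u\|<h_0\}$ onto $\{x\in\mm:\|x-p\|<h_0\}$ such that
\begin{equation}\label{radial}
\|\varphi(u)-p\|=\|u\|,\qquad \dd\varphi_0=E.
\end{equation}
Moreover, there is a homogeneous quadratic map $Q:\R^m\to\R^m$ such that, as $u\to0$,
\begin{equation}\label{taylor}
\Delta(\varphi(u))=u+O(\|u\|^2),\qquad \Theta(\varphi(u))=Q(u)+O(\|u\|^3).
\end{equation}
\end{prop}

\begin{proof}
Take any local parametrization $r$ of $\mm$ with $r(0)=p$ and $\dd r_0=E$. Then $r(v)-p=B(v)v$, where $B(v)=\int_0^1\dd r_{sv}\,\dd s$. Since $B(0)^\rt B(0)=I$, the binomial series defines a symmetric square root of $B(v)^\rt B(v)$ that is smooth near $v=0$. The map
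\[
\psi(v)=\big(B(v)^\rt B(v)\big)^{1/2}v
\]
satisfies $\|\psi(v)\|=\|B(v)v\|=\|r(v)-p\|$ and $\dd\psi_0=I$. By the inverse function theorem, $\varphi=r\circ\psi^{-1}$ is a local parametrization satisfying \eqref{radial}. As $\mm$ is embedded, the domain and image of $\varphi$ contain the two sets in the statement when $h_0$ is small. By \eqref{radial}, $\varphi$ maps the first onto the second.

The maps $\Delta\circ\varphi$ and $\Xi\circ\varphi$ vanish at $0$, where their derivatives are $I$ and $-A$. Hence $\Theta\circ\varphi$ vanishes at $0$ together with its derivative, and \eqref{taylor} is Taylor's formula.
\end{proof}

Given points $x_1,\dots,x_n\in\mm$, a kernel $K$ and a bandwidth $h>0$, let $K_h(y)=h^{-m}K(\|y\|/h)$. The estimator of \cite{cao} solves the normal equations for regressing $-\Xi(x_i)$ on $\Delta(x_i)$ with weights $K_h(x_i-p)$. It is $\wt A=-\wt L\wt D^{-1}$, where
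\begin{equation}\label{estimator}
\wt L=\frac1n\sum_{i=1}^n\Xi(x_i)\Delta(x_i)^\rt K_h(x_i-p),\qquad
\wt D=\frac1n\sum_{i=1}^n\Delta(x_i)\Delta(x_i)^\rt K_h(x_i-p),
\end{equation}
and it is defined when $\wt D$ is invertible. Taking coordinates in another basis of $T_p\mm$ conjugates $\wt A$ and $A$ by the same fixed matrix, so orthonormality is no restriction on the rates below.

\section{Convergence Rate}\label{rate}

\subsection{Statistical Modeling}\label{model}

The points $x_1,\dots,x_n$ are independent, with a common smooth positive density $f$ relative to the volume measure of $\mm$. The kernel $K$ is bounded and measurable, vanishes outside $[0,1]$, and satisfies
\begin{equation}\label{c}
c:=f(p)\int_{\R^m}z_1^2K(\|z\|)\,\dd z\neq0.
\end{equation}
Condition \eqref{c} is implicit in \cite{cao}, whose Lemma 2 divides by $c$. It holds for every nonnegative $K$ that is not almost everywhere zero. All constants below may depend on $\mm,p,\xi,f,K$, but not on $n$ or $h$.

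With positive probability no sample point lies within distance $h$ of $p$, and then $\wt A$ is undefined. The mean square error therefore needs a convention, and we treat two. The first, which is the high-probability reading of \cite{cao}, restricts the expectation to an event whose probability tends to one. We use
\begin{equation}\label{good}
G=\big\{\|h^{-2}\wt D-cI\|_F\le|c|/2\big\},
\end{equation}
with $\|\cdot\|_F$ the Frobenius norm. The second keeps the whole expectation and discards large values. For a fixed $\tau\ge2\|A\|_F$, set $\wt A_\tau=\wt A$ if $\wt A$ is defined and $\|\wt A\|_F\le\tau$, and $\wt A_\tau=0$ otherwise.

\subsection{Mean Square Error}

One change of variables gives all the moments we need.

\begin{lemma}\label{moments}
Let $F:\mm\to\R^{m\times m}$ be continuous, with $F(\varphi(u))=F_k(u)+O(\|u\|^{k+1})$ for a homogeneous polynomial map $F_k$ of degree $k$. Put $T=\frac1{nh^k}\sum_{i=1}^nF(x_i)K_h(x_i-p)$. Then, for small $h$,
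\[
\Ex T=f(p)\int_{\R^m}F_k(z)K(\|z\|)\,\dd z+O(h),\qquad
\Ex\|T-\Ex T\|_F^2=O\Big(\frac1{nh^m}\Big).
\]
\end{lemma}

\begin{proof}
In the chart $\varphi$ the sampling density is $g(u)=f(\varphi(u))\det(\dd\varphi_u^\rt\,\dd\varphi_u)^{1/2}$, which is smooth with $g(0)=f(p)$. Let $h<h_0$. By Proposition \ref{chart}, the substitution $x=\varphi(hz)$ turns the window $\|x-p\|\le h$ into the unit ball and $K_h(x-p)$ into $h^{-m}K(\|z\|)$. Hence
\begin{align*}
\Ex T&=\int_{\|z\|\le1}h^{-k}F(\varphi(hz))\,K(\|z\|)\,g(hz)\,\dd z,\\
\Ex\|T-\Ex T\|_F^2&\le\frac1{nh^m}\int_{\|z\|\le1}\|h^{-k}F(\varphi(hz))\|_F^2\,K(\|z\|)^2\,g(hz)\,\dd z.
\end{align*}
The second line uses independence and bounds the variance of each summand by its second moment. Now insert $h^{-k}F(\varphi(hz))=F_k(z)+O(h)$ and $g(hz)=f(p)+O(h)$, which hold uniformly on the unit ball.
\end{proof}

\begin{theorem}\label{main}
In the model of Section \ref{model}, for all small $h$ and all $n\ge1$, the estimator $\wt A$ is defined on $G$, and
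\begin{equation}\label{bound}
\Pb(G^c)=O\Big(\frac1{nh^m}\Big),\qquad
\Ex\big[\|\wt A-A\|_F^2\,\mathbf 1_G\big]=O(h^4)+O\Big(\frac{h^2}{nh^m}\Big).
\end{equation}
With no exceptional event,
\begin{equation}\label{uncond}
\Ex\|\wt A_\tau-A\|_F^2=O(h^4)+O\Big(\frac1{nh^m}\Big).
\end{equation}
In particular, if $h\to0$ and $nh^m\to\infty$, then $\Pb(G)\to1$ and the mean square error is $O(h^4)+O(1/(nh^m))$ under either convention. For $h$ proportional to $n^{-1/(m+4)}$ it is $O(n^{-4/(m+4)})$.
\end{theorem}

\begin{proof}
Let $D=h^{-2}\wt D$ and $S=\frac1{nh^3}\sum_i\Theta(x_i)\Delta(x_i)^\rt K_h(x_i-p)$. Since $\Xi=\Theta-A\Delta$, we have $\wt L=h^3S-h^2AD$. So whenever $D$ is invertible,
\begin{equation}\label{identity}
\wt A-A=-h\,SD^{-1}.
\end{equation}
By \eqref{taylor}, Lemma \ref{moments} applies to $D$ with $F_2(z)=zz^\rt$, and to $S$ with $F_3(z)=Q(z)z^\rt$. The weight $K(\|z\|)$ is radial and $F_3$ is odd, so
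\[
\Ex D=cI+O(h),\qquad \Ex S=O(h).
\]
Take $h$ so small that $\|\Ex D-cI\|_F\le|c|/4$. Chebyshev's inequality gives
\[
\Pb(G^c)\le\frac{16}{c^2}\,\Ex\|D-\Ex D\|_F^2=O\Big(\frac1{nh^m}\Big).
\]
On $G$ we have $\|Dv\|\ge\frac{|c|}2\|v\|$ for every $v$, so $D^{-1}$ exists and has operator norm at most $2/|c|$. By \eqref{identity},
\[
\Ex\big[\|\wt A-A\|_F^2\,\mathbf 1_G\big]
\le\frac{4h^2}{c^2}\Big(\|\Ex S\|_F^2+\Ex\|S-\Ex S\|_F^2\Big)
=O(h^4)+O\Big(\frac{h^2}{nh^m}\Big).
\]
This proves \eqref{bound}.

On $G$ truncation does not increase the error, because $\|\wt A\|_F>\tau$ implies $\|\wt A-A\|_F\ge\|A\|_F$. On $G^c$ the error of $\wt A_\tau$ is at most $2\tau$. Adding $4\tau^2\Pb(G^c)$ to the last display gives \eqref{uncond}.
\end{proof}

\begin{remark}
Let $h\to0$ and $nh^m\to\infty$. Dividing by $\Pb(G)$ shows that the error bound in \eqref{bound} also holds for the expectation conditional on $G$. By Markov's inequality, for each $\epsilon>0$ and large $n$ it holds for $\|\wt A-A\|_F^2$ itself with probability at least $1-\epsilon$, with a constant depending on $\epsilon$.
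\end{remark}

\begin{remark}
The bandwidth $n^{-1/(m+4)}$ is optimal in the sense that it balances $h^4$ and $1/(nh^m)$. The sharper bound \eqref{bound} is balanced at $h=n^{-1/(m+2)}$, where it gives the faster rate $O(n^{-4/(m+2)})$.
\end{remark}

\subsection{Comparison with Other Proofs}

In \cite{cao}, the integrals are computed in geodesic normal coordinates, while the kernel depends on the Euclidean distance. One must then compare the two distances, estimate the shell between the two balls, and control the perturbed argument of $K$. The analyses of local regression in \cite{bl,abt,cw} likewise approximate the kernel in a chart. Identity \eqref{radial} removes these steps, and with them the need for a differentiable kernel.

The probabilistic part of \cite{cao} introduces a population estimator, expands two inverse matrices, and bounds the fluctuations of $\wt L$ and $\wt D$ separately. Identity \eqref{identity} needs only a crude bound on one inverse. It also shows that the leading fluctuations of $\wt L$ and $\wt D$ cancel, which accounts for the extra factor $h^2$. Finally, \cite{cao} assumes that $\Theta(x)/\|x-p\|^2$ is smooth near $p$. We use only \eqref{taylor}, which holds for every smooth normal field.

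\section{Discussions and Future Works}\label{discussion}

We have derived the convergence rate from one chart, one moment computation and one algebraic identity. Normality of $\xi$ was never used, so the same proof covers the estimation of the differential of any smooth map on $\mm$ from its exact values.

Like the theorem of \cite{cao}, ours assumes exact tangent and normal data. In practice these come from local principal component analysis, whose errors enter $S$ and make its summands dependent. It remains to determine how much of the faster rate survives that step.

\appendix
\section{The Exceptional Event}

The following example is an instance of the phenomenon described in \cite{sg}. It shows that $\Ex\|\wt A-A\|_F^2$ can be infinite, whatever value is assigned to $\wt A$ when $\wt D$ is singular.

\begin{prop}
Let $m\ge2$, let $\mm$ be the unit sphere in $\R^{m+1}$ with the uniform distribution, and let $\xi_x=\langle p,x\rangle x$. For every kernel as in Section \ref{model}, every $n\ge m$ and every $0<h<1$,
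\[
\Ex\big[\|\wt A-A\|_F^2\,\mathbf 1_{\{\det\wt D\ne0\}}\big]=\infty.
\]
\end{prop}

\begin{proof}
Here $A=-I$ and $\Xi(x)=\langle p,x\rangle\Delta(x)$, so $\Theta(x)=-\frac12\|x-p\|^2\Delta(x)$. In particular, $\Theta(x)/\|x-p\|^2$ is smooth, as \cite{cao} requires. Put $\lambda_i=\frac12\|x_i-p\|^2$ and $\omega_i=\Delta(x_i)/\|\Delta(x_i)\|$. By rotational symmetry the $\omega_i$ are independent, uniform on the unit sphere of $\R^m$, and independent of the $\lambda_i$. Almost surely the $\lambda_i$ are distinct and $\omega_1,\dots,\omega_m$ form a basis.

Consider the event that exactly $x_1,\dots,x_m$ have nonzero weight. It has positive probability and depends only on the $\lambda_i$. On this event $\wt D$ is almost surely invertible and the fit interpolates: $\wt A\Delta(x_i)=-\Xi(x_i)$ for $i\le m$. Hence $N=\wt A-A-\lambda_mI$ satisfies $N\omega_i=(\lambda_i-\lambda_m)\omega_i$ for $i\le m$.

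Condition on values of the $\lambda_i$ in this event and on $\omega_1,\dots,\omega_{m-1}$, and let $H$ be the span of these vectors. The restriction of $N$ to $H$ is now fixed and injective, so there is $\delta>0$ with $\|Nw\|\ge\delta$ for all unit $w\in H$. Write $\omega_m=w\cos\theta+\nu\sin\theta$ with unit vectors $w\in H$, $\nu\perp H$ and $0<\theta<\pi/2$. From $N\omega_m=0$ we obtain
\[
\|\wt A-A\|_F+\lambda_m\ge\|N\nu\|=\|Nw\|\cot\theta\ge\delta\cot\theta.
\]
The density of $\theta$ is proportional to $\cos^{m-2}\theta$, so $\Ex\cot^2\theta=\infty$. The conditional second moment of the error is therefore infinite on an event of positive probability.
\end{proof}

For $m=1$ and $K\ge0$ this obstruction is absent. Whenever it is defined, $\wt A-A$ is a weighted mean of the ratios $-\Theta(x_i)/\Delta(x_i)$ in the window, and these are $O(h)$ by \eqref{taylor}. For small $h$ the threshold $\tau=2|A|+1$ is never exceeded. Thus \eqref{uncond} holds for $\wt A$ itself, taken to be $0$ where it is undefined.

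\begin{thebibliography}{99}

\bibitem{abt} A. Aswani, P. Bickel and C. Tomlin. Regression on manifolds: estimation of the exterior derivative. \emph{Ann. Statist.} 39 (2011), 48--81.

\bibitem{bp} E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

\bibitem{bl} P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds. arXiv:0708.0983, 2007.

\bibitem{cao} Y. Cao, D. Li, H. Sun, A. H. Assadi and S. Zhang. Efficient Weingarten map and curvature estimation on manifolds. \emph{Machine Learning} 110 (2021). Numbering follows arXiv:1905.10725.

\bibitem{cw} M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds and its geometric interpretation. \emph{J. Amer. Statist. Assoc.} 108 (2013). arXiv:1201.0327.

\bibitem{milnor} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{palais} R. S. Palais. Morse theory on Hilbert manifolds. \emph{Topology} 2 (1963), 299--340.

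\bibitem{rw} D. Ruppert and M. P. Wand. Multivariate locally weighted least squares regression. \emph{Ann. Statist.} 22 (1994), 1346--1370.

\bibitem{sg} B. Seifert and T. Gasser. Finite-sample variance of local polynomials: analysis and solutions. \emph{J. Amer. Statist. Assoc.} 91 (1996), 267--275.

\bibitem{singer} A. Singer. From graph to manifold Laplacian: the convergence rate. \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 128--134.

\bibitem{ww} H.-T. Wu and N. Wu. Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. arXiv:2007.06408, 2020.

\end{thebibliography}

\end{document}
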